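# ReLU Message Passing Matches Unconstrained Networks on Weisfeiler–Leman-Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the symmetry of graph neural networks makes them less efficient than unconstrained networks at computing functions exactly on real-valued features. Message passing can only compute functions that are invariant under the Weisfeiler–Leman test. We show that this is the only obstruction: every rational ReLU network computing such a function can be converted, with polynomial overhead, into a ReLU message-passing network with sum aggregation and no node identifiers. We also construct polynomial-size networks of this kind that output a maximum flow. Finally, we show that the conversion fails for the simpler architecture that has no global state and whose messages ignore the receiver. There, the maximum over a neighborhood in graphs of degree three requires exponentially many bits of weights.

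## 1 Introduction

Message-passing neural networks (MPNNs) are the standard model for learning on graphs [5, 10]. They are also increasingly trained to imitate combinatorial algorithms [23]. Their defining feature is that all nodes run the same small network, so the result does not depend on how the nodes are numbered.

This symmetry has a known price. An MPNN cannot distinguish inputs that the Weisfeiler–Leman (WL) test cannot distinguish [22, 29], so it only computes *WL-invariant* functions. We ask whether there is a second price:

> If a WL-invariant function of real-valued features has a small unconstrained ReLU network, does it also have a small ReLU MPNN?

For features with finitely many bits, an MPNN can simulate a discrete algorithm efficiently [27]. For real features the question has, to our knowledge, been open, and there are reasons to expect a negative answer. A single sum aggregation of ReLU features is never injective on real multisets [2]. Nor can one put the input into a canonical order and run the given network, because continuous canonical forms do not exist in general [7].

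Throughout, an *NN* is a feedforward ReLU network with rational weights. All our MPNNs are built from NNs and sums. The *size* of a network is the length of its binary encoding. Section 3.1 gives the formal definitions.

### 1.1 Our Main Results

Our first theorem answers the question positively. It covers outputs at the level of graphs, nodes, and arcs.

**Theorem 1.** *Let $f$ be a WL-invariant function on graphs with $n$ nodes and features in $\mathbb R^d$ or $[0,1]^d$. If an NN of size $s$ computes $f$, then an MPNN of size $(s+n+d)^{O(1)}$ computes $f$ exactly on all inputs. To be correct on all connected graphs, the MPNN needs no global state.*

For features in $[0,1]^d$ the converse simulation is easy. Hence **the functions with polynomial-size MPNNs are precisely the WL-invariant functions with polynomial-size NNs.**

Theorem 1 does not directly cover search problems, since a solver may break ties by node number. Our second theorem removes this dependence for flows.

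**Theorem 2.** *For every $n$ there is an MPNN of size $n^{O(1)}$ with the following property. Given any directed graph on $n$ nodes with a marked source, a marked sink, and real capacities in $[0,1]$, its outputs on the arcs form a maximum flow. On connected graphs it needs no global state.*

Our MPNNs use *targeted* messages, which may depend on both ends of an arc. An *aggregate–combine network* has no global state and only performs updates of the form
$$h_v\leftarrow\psi\Big(h_v,\sum_{u\in N(v)}h_u\Big).$$
The layers in [22, 29] are of this form. For this architecture Theorem 1 fails.

**Theorem 3.** *Consider $\max\{x_u: u\in N(v)\cup\{v\}\}$ on undirected graphs with $n$ nodes, maximum degree three, and node features in $[0,1]$. An MPNN of constant size without global state computes this function. Every aggregate–combine network computing it has size $2^{\Omega(n)}$, regardless of its depth.*

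### 1.2 Discussion of the Results

**Separation versus computation.** For real features, MPNNs with analytic activations [2] or sorting-based aggregation [28] can match the separation power of WL. The latter are even bi-Lipschitz. Such results show that the embedding retains the necessary information. They do not bound the size of a network that decodes it. Theorem 1 bounds the entire computation.

**Algorithmic reasoning.** MPNNs can approximate the optimal value of a linear program [6] and imitate interior-point iterations [25]. The exact maximum flow networks of Hertrich and Sering [14] are built for a fixed graph and process its nodes in index order. Theorem 2 is both exact and equivariant. Corollary 11 gives the same for the value of the assignment problem.

**Targeted messages.** Grohe and Rosenbluth [13] asked whether targeted messages are more effective. They found a difference for networks that must handle all graph sizes, and none in their non-uniform setting. Theorem 3 shows that exact computation produces an exponential gap even when the network may depend on $n$.

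**Limitations.** Our polynomials have large degree, and we make no claim about training. The networks depend on $n$, and the proof of Theorem 1 fixes some constants by a probabilistic argument. Theorem 3 bounds the number of bits, not the number of neurons with arbitrary real weights.

### 1.3 Further Related Work

The closest result for discrete inputs is due to Rosenbluth and Grohe [27], who simulate WL-invariant algorithms by recurrent ReLU networks. Grohe [11] characterizes bounded-depth networks on Boolean inputs. Anderson, Dawar, and Holm [3] solve rational linear programs without breaking symmetry. Loukas [18] proves universality using node identifiers and unrestricted update functions. Limitations of single pooling layers appear in [2, 26, 30].

Without symmetry, recent work converts algorithms for integer inputs into exact piecewise linear circuits on real inputs; see [31] and the references there. We claim no novelty for that conversion. We need a version whose intermediate vectors can be handed back to anonymous nodes, and we prove it in full as Proposition 8.

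## 2 Algorithms and Proof Overview

We describe networks as programs that use affine maps, minima, maxima, and loops of fixed length. Such programs translate into NNs with polynomial overhead [14]. We write $x_+=\max\{x,0\}$.

**Maxima and sorting.** Suppose that $v$ has at most $\Delta$ neighbors. Start with $\theta=x_v$ and run
$$\theta\leftarrow\theta+\frac1k\sum_{u\in N(v)}(x_u-\theta)_+\qquad\text{for }k=\Delta,\Delta-1,\dots,1.\tag{1}$$
Assume that at most $k$ neighbors exceed $\theta$ before step $k$. Then the step neither decreases $\theta$ nor passes the maximum. If exactly $k$ neighbors exceed $\theta$, the step moves $\theta$ to their mean. In every case at most $k-1$ exceed it afterwards. So (1) computes the maximum over the closed neighborhood.

This is an iteration of Michelot's type [21], with its data-dependent count replaced by a fixed schedule. The same device is used for path lengths in [14]. Applied to the chord method of Eisner and Severance [8], it sorts $K$ numbers $x$ using only the pooled quantities $\sum_x x$ and $\Phi(\theta)=\sum_x(x-\theta)_+$.

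> **Algorithm 1: Sort $K$ numbers.**
> 1. Set $U_0\leftarrow0$ and $U_K\leftarrow\sum_x x$. The other $U_j$ start at $\infty$, that is, they are omitted from their first minimum.
> 2. For $k=K,K-1,\dots,2$:
>    - set $\theta_a\leftarrow(U_{a+k}-U_a)/k$ for $a=0,\dots,K-k$;
>    - set $U_j\leftarrow\min\{U_j,\ \min_a(j\theta_a+\Phi(\theta_a))\}$ for $0<j<K$.
> 3. Return $(U_j-U_{j-1})_{j=1}^K$.

**Invariant functions.** On integer features, an MPNN can run the WL test, construct some graph with the same outcome, and evaluate $f$ on that graph. Real features are harder. If two nodes differ only by $t$, a Lipschitz network can record the difference only in numbers of order $t$. It cannot use that information to switch much larger numbers on or off.

We therefore write the input as a signed sum of terms $tP$, where $t\ge0$ and $P$ is a short integer vector. All terms lie in one region of linearity of $f$, so each can be processed at its own scale. Algorithm 2 finds such terms. Steps 1–3 are the decomposition of Frank and Tardos [9], with shifted rounding. That decomposition would require division by the data-dependent integer $q$, which an NN cannot perform. The integer projections in step 4 avoid this division. The constants are fixed in Section 4.1.

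> **Algorithm 2: Decompose $z\in\mathbb R^N$ with seed $\sigma\in\{0,\dots,T-1\}^N$.**
>
> Set $r_1=w_1=z$. For $k=1,\dots,N$, put $\mu_k=\|r_k\|_\infty$. If $\mu_k=0$, all remaining outputs are zero. Otherwise:
> 1. Set $\rho=\lfloor 4BQ\,r_k/\mu_k+\sigma_k/T\rfloor/(4BQ)$, coordinatewise.
> 2. Find $p_k\in\mathbb Z^N$ and $q_k\in\{1,\dots,Q\}$ with $\|q_k\rho-p_k\|_\infty\le1/(4B)$.
> 3. Set $r_{k+1}=q_kr_k-\mu_kp_k$.
> 4. Find an integer matrix $\Pi_k=\Pi_k^2$ with kernel $V_k=\operatorname{span}(p_1,\dots,p_k)$. Set $w_{k+1}=\Pi_kw_k$.
> 5. Set $P=\sum_{l\le k}M^{k+1-l}p_l$. For each $j$, let $c$ be column $j$ of $I-\Pi_k$ and let $t^\pm=(\pm w_{k,j})_+$. Output the four signed terms
> $$+\,t^+(P+c),\quad -\,t^+P,\quad -\,t^-(P+c),\quad +\,t^-P.$$

Rounding is discontinuous, so an NN can follow Algorithm 2 only for most seeds. We run several seeds and take the median of the resulting function values. Medians of shifted copies are used in approximation theory [19], and our choice of seeds follows the derandomization method in [15].

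**Maximum flows.** We raise the capacities from zero in stages that distinguish more and more arcs. The correction needed in a stage has the same order of magnitude as the signal distinguishing the arcs in that stage. It can therefore be computed on a quotient graph.

**The lower bound.** Near a generic constant input, an aggregate–combine network sees differences between nodes only through the graph Laplacian. Recovering a neighbor's value forces it to invert the Laplacian. Its weights must then have exponentially many primes in their denominators.

## 3 Programming Message-Passing Networks

### 3.1 Formal Definitions

An *instance* $(G,X)$ consists of a directed graph on $n\ge2$ nodes, without loops or parallel arcs, and a feature vector $x_i$ for each *item* $i$. An item is a node or an arc. An undirected graph has both orientations of each edge, with equal features. Connectivity ignores directions.

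We consider real-valued functions $f(G,X,i)$. An NN for $f$ reads the adjacency matrix and an $n\times n\times d$ feature array, with node features on the diagonal and zeros for missing arcs. It has one output for each possible item.

An MPNN maintains item states $h_i$, initially $x_i$, and a global state $g$, initially zero. A round performs the updates
$$h_{uv}\leftarrow\varphi(h_{uv},h_u,h_v,g),\qquad h_v\leftarrow\psi\Big(h_v,\sum_{vw\in E}h_{vw},\sum_{uv\in E}h_{uv},g\Big),\qquad g\leftarrow\omega\Big(g,\sum_vh_v,\sum_{e\in E}h_e\Big).$$
Here $\varphi,\psi,\omega$ are NNs that may depend on the round. The output at an item is a designated coordinate of its final state. This is the graph network block of [5].

The WL test sets $\chi^0_v=x_v$ and
$$\chi_v^{j+1}=\Big(\chi_v^j,\ \{\!\{(x_{vw},\chi^j_w):vw\in E\}\!\},\ \{\!\{(x_{uv},\chi^j_u):uv\in E\}\!\}\Big).$$
The *color* of $v$ is the sequence $(\chi_v^j)_{j\ge0}$. The color of an arc consists of its feature and the colors of its tail and head. Two instances are *equivalent* if their multisets of node colors agree. A function is *WL-invariant* if it takes equal values on equally colored items of equivalent instances. By induction on the rounds, every MPNN computes such a function.

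Given a partition of the nodes, an arc from class $a$ to class $b$ with feature $\kappa$ has *type* $(a,b,\kappa)$. The partition is *equitable* if nodes in the same class have the same feature and the same numbers of outgoing and incoming arcs of each type. Its *quotient* lists the size and feature of every class and the number of arcs of every type. The partition given by $\chi^n$ is the coarsest equitable partition.

### 3.2 Computing at a Scale

A bit string $\beta$ is *held at scale* $t\ge0$ if the numbers $t,t\beta_1,t\beta_2,\dots$ are available. Integers are held through their binary encodings. At scale zero all these numbers vanish.

**Lemma 4.** *Let $\Lambda$ and $1/\gamma$ be positive integers. NNs can perform the following operations, with size polynomial in the circuit size, the string lengths, $\log\Lambda$, and $\log(1/\gamma)$.*

1. *Apply a Boolean circuit to a string held at scale $t$.*
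2. *Multiply a real $w$ with $|w|\le\Lambda t$ by an integer held at scale $t$. If $w\ge0$, also move a string from scale $t$ to scale $w$.*
3. *Given $|u|\le\Lambda t$, obtain $\lfloor u/t\rfloor$ at scale $t$, provided that the fractional part of $u/t$ is at most $1-\gamma$.*

*For $t=0$ all outputs are zero.*

*Proof.* For (1), conjunction is a minimum and negation is subtraction from $t$.

For (2), we have $w\beta=\min\{w,\Lambda t\beta\}$ when $w\ge0$. Split both factors into positive and negative parts and sum over the binary digits.

For (3), we use bit extraction [4]. After adding $\Lambda t$, we may assume $0\le u<2^bt$. For $j=b-1,\dots,0$, compute
$$y_j=t-\min\{t,(2^jt-u)_+/\gamma\},\qquad u\leftarrow u-2^jy_j.$$
Before this step either $u\ge2^jt$ or $u\le(2^j-\gamma)t$. Hence $y_j$ is the $j$th bit at scale $t$. The formulas also give the claim for $t=0$. ∎

### 3.3 Sorting and Quotients

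**Lemma 5.** *Suppose the items hold at most $K$ real numbers in total. An MPNN of size $K^{O(1)}$ puts them into the global state, padded with zeros to length $K$ and sorted as $z_1\ge\dots\ge z_K$.*

*Proof.* We run Algorithm 1. To evaluate $\Phi$ for the padded list, pool $(x-\theta)_+-(-\theta)_+$ over the actual numbers and add $K(-\theta)_+$.

Let $S_j=z_1+\dots+z_j$. For every $\theta$ we have $j\theta+\Phi(\theta)\ge S_j$, with equality if $z_j\ge\theta\ge z_{j+1}$. Thus $U_j\ge S_j$ throughout. Call $j$ *exact* if $U_j=S_j$.

We claim that consecutive exact indices differ by at most $k$ before iteration $k$. This holds for $k=K$. If $a$ and $a+k$ are exact, then $\theta_a$ is the mean of $z_{a+1},\dots,z_{a+k}$. Some $j$ with $a<j<a+k$ therefore satisfies $z_j\ge\theta_a\ge z_{j+1}$, and it becomes exact. This proves the claim for $k-1$. At the end all indices are exact. ∎

**Lemma 6.** *Suppose the global state holds $t\ge0$ and the features are $tP$, where $P$ has integer entries of $b$ bits. An MPNN of size $(n+d+b)^{O(1)}$ computes, at scale $t$, the quotient of the coarsest equitable partition of $(G,P)$ in the global state, and the class or type of each item at that item.*

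*Proof.* The items extract their features by Lemma 4(3).

A sum aggregation can transmit a multiset of at most $n^2$ bit strings. Each sender encodes its string as a positive integer $m$ and sends $t(m,m^2,\dots,m^{n^2})$. The receiver extracts the power sums. Newton's identities give the polynomial whose roots are the transmitted integers, padded with zeros. Its roots can be found in polynomial time [17], so Lemma 4(1) applies.

We use this to perform $n$ WL iterations. Initially, and after each iteration, the global state collects the node labels and each node replaces its label by its rank among the distinct labels. This keeps the labels short. Finally, the global state collects the classes, features, and types of all items. ∎

### 3.4 Removing the Global State

**Lemma 7.** *On connected graphs with $n$ nodes, every MPNN can be simulated with polynomial overhead by one without global state.*

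*Proof.* Each node keeps a copy of the global state. It suffices to show how all nodes can learn $\sum_v r_v$ for arbitrary reals $r_v$. They can already learn global maxima and minima, by repeating (1) $n$ times with $\Delta=2n$ and summing over incident arcs.

First suppose that $r_v\in\{0,t\}$ for a commonly known $t\ge0$. Let $L$ be the Laplacian of the underlying multigraph. Its nonzero eigenvalues lie in $[n^{-2},4n]$. After $O(n^3\log n)$ steps of $r\leftarrow r-Lr/(4n)$, every $nr_v$ is within $t/4$ of the original sum. That sum is an integer multiple of $t$. Applying Lemma 4(3) to $nr_v+t/4$ with $\gamma=1/2$ recovers it exactly.

For general values, let $m=\min_v r_v$ and $W=\max_v r_v-m$. For $j=1,\dots,n$, compute $\theta_j=m+(j-\frac12)W/n$ and
$$a_j=\min_v\max\{r_v-\theta_j,\,2n(\theta_j-r_v)\},\qquad b_j=\min_v\max\{\theta_j-r_v,\,2n(r_v-\theta_j)\}.$$
No value lies in the interior of $I_j=[\theta_j-b_j,\theta_j+a_j]$. If $W>0$, some $\theta_j$ is at distance at least $W/(2n)$ from all values, by the pigeonhole principle. For this $j$, the endpoints of $I_j$ are two distinct values.

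Now collapse $I_1,\dots,I_n$ in turn. To collapse $[l,h]$, apply the nondecreasing map
$$x\mapsto x-\min\{(x-l)_+,\,h-l\}$$
to all values and to the endpoints of the remaining intervals. By monotonicity, the interiors of these intervals stay free of values. Each collapse thus subtracts either $0$ or $h-l$ from each value, and the first case computes the total subtracted.

If $W>0$, this phase merges at least two distinct values. After $n-1$ phases all values agree. The original sum is $n$ times the common value plus the recorded totals. ∎

## 4 Message-Passing Networks for Invariant Functions

### 4.1 Analysis of the Decomposition

**Proposition 8.** *Let $N,B\ge2$ be integers. There are an odd integer $R$, signs $\varepsilon_1,\dots,\varepsilon_m$, an integer $C$, and an NN that maps $z\in\mathbb R^N$ to $R$ lists $(t_\ell,y_\ell)_{\ell\le m}$. For every $z$, more than half of the lists are valid, meaning that:*

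- *(a) $t_\ell\ge0$ and $y_\ell=t_\ell P_\ell$ for some $P_\ell\in\mathbb Z^N$ with $\|P_\ell\|_\infty\le C$;*
- *(b) $z=\sum_\ell\varepsilon_\ell y_\ell$;*
- *(c) $0\le a^\top y_\ell\le C\,a^\top z$ whenever $a\in\mathbb Z^N$, $\|a\|_1\le B$, and $a^\top z\ge0$.*

*The numbers $R$, $m$, $\log C$, and the size of the NN are polynomial in $N$ and $\log B$.*

*Proof.* We use two published algorithms.

- Given $\rho\in\mathbb Q^N$ and a rational $0<\eta<1$, one can find in polynomial time $p\in\mathbb Z^N$ and an integer $1\le q\le2^{N^2}\eta^{-N}$ with $\|q\rho-p\|_\infty\le\eta$ [17]. This implements step 2 of Algorithm 2 with $Q=2^{N^2}(4B)^N$.
- Given an integer matrix $A$ of rank $k$, one can find in polynomial time a unimodular $U$ such that only the first $k$ rows of $UA$ are nonzero [16]. For $A=(p_1,\dots,p_k)$, the matrix $U^{-1}\operatorname{diag}(0_k,I_{N-k})U$ implements step 4.

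Let $H\ge1$ be an integer bounding the entries of all projections obtained from vectors with $\|p_l\|_\infty\le Q$. We can take $\log H$ polynomial. Set $M=2B(Q+H+1)$ and $T=10N^2$.

*Algorithm 2 produces a valid list for every seed.* Steps 1 and 2 give
$$\|q_kr_k/\mu_k-p_k\|_\infty\le\frac1{2B},\qquad\text{hence}\qquad\mu_{k+1}\le\frac{\mu_k}{2B}.\tag{2}$$
By integrality, $\|p_k\|_\infty\le Q$. Moreover, $p_k$ vanishes where $r_k$ does, and it equals $\pm q_k$ where $r_k=\pm\mu_k$. So the support of $r_k$ shrinks strictly, the $p_k$ are linearly independent, and the residual is zero after at most $N$ stages.

By induction, $z\equiv r_{k+1}/(q_1\cdots q_k)$ and $z\equiv w_{k+1}$ modulo $V_k$. Therefore
$$w_{k+1}=\Pi_kz=\frac{\Pi_kr_{k+1}}{q_1\cdots q_k},\qquad\text{and}\qquad\|w_k\|_\infty\le NH\mu_k\quad\text{for all }k.\tag{3}$$
The terms of stage $k$ sum to $(I-\Pi_k)w_k=w_k-w_{k+1}$. By (3) the last $w_k$ is zero, which proves (b). Property (a) holds once $C$ exceeds a bound of polynomial bit length.

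For (c), consider a term $y=t(P+c)$ of stage $k$, allowing $c=0$. It lies in $V_k$, so there is nothing to prove if $a\perp V_k$. Otherwise, let $l\le k$ be the first index with $a^\top p_l\ne0$. Then
$$q_1\cdots q_l\,a^\top z=\mu_l\,a^\top p_l+a^\top r_{l+1},\qquad|a^\top r_{l+1}|\le\mu_l/2.$$
Since $a^\top z\ge0$, we obtain $a^\top p_l\ge1$ and $a^\top z\ge\mu_l/(2Q^N)\ge\mu_k/(2Q^N)$.

The number $a^\top(P+c)$ is a polynomial in $M$ whose integer coefficients have absolute value at most $M/2$. Its leading coefficient is $a^\top p_l$, so it is positive. Together with (3), this gives
$$0\le a^\top y\le NH\mu_k\,B\|P+c\|_\infty\le 2Q^NNHB\,\|P+c\|_\infty\;a^\top z.$$
Thus (c) holds with $\log C$ polynomial.

*An NN follows the algorithm for most seeds.* Call $\sigma$ *good* for $z$ if every number rounded in step 1 has fractional part at most $1-1/T$. For a good seed, Lemma 4 implements stage $k$ at scale $\mu_k$. Part (3) performs the rounding and part (1) performs the integer computations. Part (2) performs all products with real numbers, using (3). It also carries $p_1,\dots,p_k$ to the next scale, using (2). If $\mu_k=0$, all outputs vanish without any test.

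Given the earlier shifts, each coordinate rules out at most one value of $\sigma_k$. For fixed $z$, a uniformly random seed is therefore bad with probability at most $N^2/T=1/10$.

*A short list of seeds works for all $z$.* We claim that the set of good seeds depends only on the signs at $z$ of integer linear forms with coefficients of polynomial bit length.

Suppose inductively that these signs determine an integer matrix $A$, with entries at most $(2Q)^{k-1}$ in absolute value, such that $r_k=Az$. The signs of the forms $r_{k,i}\pm r_{k,j}$ determine whether $\mu_k=0$, and they determine an expression $\mu_k=\pm r_{k,i}$. The signs of
$$4BQT\,r_{k,i}+(\sigma_k-j)\mu_k,\qquad j\in\mathbb Z,\quad|j|\le T(4BQ+2),$$
then determine $\rho$ and whether the condition on fractional parts holds. They thus determine $p_k$, $q_k$, and the next matrix. This proves the claim.

There are $h=2^{\mathrm{poly}}$ such forms, and they have at most $(2h+1)^N$ sign patterns on $\mathbb R^N$. Draw $R$ seeds independently. For each pattern, Hoeffding's inequality bounds by $e^{-0.32R}$ the probability that at least half of them are bad. For a polynomial $R$, a union bound gives seeds that work for every pattern. We hard-wire these seeds. ∎

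### 4.2 Reconstructing an Instance

The next lemma is a form of Otto's inversion theorem [24]. We include a short proof.

**Lemma 9.** *From the quotient of an equitable partition of an integer instance, one can construct in polynomial time an equivalent instance with the same quotient. Items of the same class or type have the same color in both instances.*

*Proof.* Consider classes $a,b$ of sizes $\alpha,\beta$, and number the nodes within each class. Split $a\times b$ into blocks according to $i-j \bmod \gcd(\alpha,\beta)$. Each block has $\operatorname{lcm}(\alpha,\beta)$ pairs, constant out-degree on $a$, and constant in-degree on $b$.

By equitability, the number of arcs of each type $(a,b,\kappa)$ is a multiple of $\operatorname{lcm}(\alpha,\beta)$. Assign the corresponding number of unused blocks to each type. If $a=b$, omit the block of loops. There are enough blocks because the original graph has no loops or parallel arcs.

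The result has the same quotient. By induction on $j$, the label $\chi^j$ is the same function of the class in both instances. ∎

An undirected instance can be reconstructed as an undirected one. Treat each unordered pair of distinct classes once. Within a class of even size, use the perfect matchings of a 1-factorization as blocks. Within a class of odd size all required degrees are even, and we use the blocks $i-j\equiv\pm c$. The results below therefore also hold for functions defined only on undirected graphs.

### 4.3 Analysis of the Main Construction

We prove a slightly more general statement. The additional variable $x_0$ will absorb the biases.

**Theorem 10.** *Let $s\ge n,d$, and suppose that $F(G,X,x_0,i)$ has the following properties.*

1. *For fixed $G$ and $i$, it is continuous and piecewise linear in $(X,x_0)$. Its pieces are linear forms with integer coefficients of absolute value at most $2^s$.*
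2. *It is WL-invariant for every fixed $x_0\ge0$.*
3. *On integer arguments of $b$ bits, it has Boolean circuits of size $(s+b)^{O(1)}$.*

*Then an MPNN of size $s^{O(1)}$ computes $F(G,X,1,i)$ for all real $X$.*

*Proof.* Let $K=n^2d$, $N=K+1$, and $B=2^{s+1}N$. Sort all feature entries by Lemma 5 and apply Proposition 8 to $z=(z_1,\dots,z_K,1)$ in the global state. We process the $R$ lists separately. Consider a valid one.

*Distributing the terms.* For a term $y=tP$, each item replaces each of its feature entries $x$ by
$$y_K+\sum_{j=1}^{K-1}\min\{y_j-y_{j+1},\ C(x-z_{j+1})_+\}.\tag{4}$$
Property (c) gives $0\le y_j-y_{j+1}\le C(z_j-z_{j+1})$. If $x=z_l$, the summands with $j<l$ therefore vanish and the others telescope, so (4) equals $y_l$.

Let $Y_\ell$ be the feature array obtained from the $\ell$th term, and let $y_{\ell,N}$ be the last coordinate of that term. By (c), $y_{\ell,N}\ge0$. The vector $(Y_\ell,y_{\ell,N})$ arises from $y_\ell$ by the same selection of coordinates that produces $(X,1)$ from $z$. Hence (a)–(c) carry over to these vectors.

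*Linearity.* Fix $G$ and $i$, and consider the hyperplanes on which two distinct pieces of $F$ agree. On each open cell of this arrangement the pieces take distinct values. By continuity, $F$ equals a single piece on the closure of the cell.

Choose a closed cell containing $(X,1)$. It is defined by integer inequalities of $\ell_1$-norm at most $B$. By (c), it contains every $(Y_\ell,y_{\ell,N})$. Property (b) now yields
$$F(G,X,1,i)=\sum_\ell\varepsilon_\ell\,F(G,Y_\ell,y_{\ell,N},i).\tag{5}$$

*Evaluating a term.* The vector $(Y_\ell,y_{\ell,N})$ is $t_\ell$ times an integer vector of polynomial bit length. At scale $t_\ell$, compute the quotient by Lemma 6 and an equivalent instance by Lemma 9. Evaluate $F$ on that instance, at one item of each class and type. Each original item looks up its entry and multiplies it by $t_\ell$. By invariance and positive homogeneity, the result is $F(G,Y_\ell,y_{\ell,N},i)$. This also holds for $t_\ell=0$, when both are zero.

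By (5), every valid list gives the correct value at every item. Each item outputs the median of its $R$ results, computed by a sorting network. A strict majority of the results are correct, so the median is correct. ∎

*Proof of Theorem 1.* For the domain $[0,1]^d$, first extend $f$ by clipping every feature entry to $[0,1]$. This preserves WL-invariance.

Let $D$ be the product of the denominators of all weights and biases of the NN. Multiply each bias and each adjacency input by $x_0$, and multiply the outputs by $D$. For $x_0>0$, the resulting function is
$$F(G,X,x_0,i)=D\,x_0\,f(G,X/x_0,i).$$
It is WL-invariant for $x_0>0$, and by continuity also for $x_0=0$.

Each coefficient of a piece of $F$ is $D$ times a sum of products along paths of the NN. A path uses each weight at most once, so these coefficients are integers of polynomial bit length. Evaluating the NN in rational arithmetic gives the required circuits. We apply Theorem 10 and divide by the constant $D$. The statement about connected graphs follows from Lemma 7. ∎

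For the converse on $[0,1]^d$, all states of an MPNN are bounded by $2^{\mathrm{poly}}$. An NN can therefore simulate every possible arc and multiply its state by the adjacency bit, using Lemma 4(2) with $t=1$.

**Corollary 11.** *An MPNN of polynomial size computes the maximum weight of a matching in a bipartite graph, exactly and for all real edge weights.*

*Proof.* For a directed graph, let $F$ be the maximum weight of an arc set with all in- and out-degrees at most one. For a bipartite graph given with both orientations, this is twice the desired value.

The function $F$ has coefficients in $\{0,1\}$ and is computable in polynomial time. It equals the value of its linear relaxation. Averaging a fractional solution over the arcs of each color preserves feasibility and value. The averaged solution is also feasible, with the same value, in every equivalent instance; compare [12]. Hence $F$ is WL-invariant, and Theorem 10 applies. ∎

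## 5 Message-Passing Networks for Maximum Flows

We use the following result of Hertrich and Sering [14]. For every fixed directed graph with a fixed source and sink, a polynomial-length program of additions, subtractions, minima, and maxima maps any nonnegative real capacities to a maximum flow.

*Proof of Theorem 2.* Let $K=n^2$. Sort the padded capacities $\nu_e$ as $z_1\ge\dots\ge z_K=0$. Put $\delta_j=z_j-z_{j+1}$. Sort these gaps as $\gamma_1\ge\dots\ge\gamma_{K-1}$ and set $\gamma_K=0$. For $k=0,\dots,K-1$, each arc computes
$$\nu_e^k=\sum_{j=1}^{K-1}\min\{(\delta_j-\gamma_{k+1})_+,\ (\nu_e-z_{j+1})_+\}.$$
If $\nu_e=z_l$, this equals $\sum_{j\ge l}(\delta_j-\gamma_{k+1})_+$. Hence $\nu^0=0$, $\nu^{K-1}=\nu$, and
$$\nu^k_e-\nu_e^{k-1}=t_kP^k_e,\qquad t_k=\gamma_k-\gamma_{k+1},\qquad P_e^k=|\{j\ge l:\delta_j>\gamma_{k+1}\}|.$$
If two arcs have the same label $P^k$, no gap larger than $\gamma_{k+1}$ lies between their capacities. They then agree in all earlier labels and in $\nu^k$.

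Let $\mathcal P_k$ be the coarsest equitable partition for the arc labels $P^k$ and the terminal marks. It is also equitable for $P^{k-1}$, so it refines $\mathcal P_{k-1}$. Arcs of the same type in stage $k$ thus have the same type in stage $k-1$.

We maintain a maximum flow $y$ for $\nu^k$ that is constant on each type of stage $k$. We start with $y=0$. If $t_k=0$, the old flow still qualifies, and the operations below change nothing by Lemma 4. So suppose that $t_k>0$.

*The residual problem.* The old flow is feasible for $\nu^k$. Every cut has grown by at most $K^2t_k$, so the optimal augmentation has value at most $K^2t_k$. Truncate both residual capacities $\nu^k_e-y_e$ and $y_e$ at $K^2t_k$. Each residual cut is either unchanged or still has capacity at least $K^2t_k$. The optimal augmentation value is therefore unchanged. The truncated capacities are constant on types.

*The quotient problem.* Since $t_k\le1$, the terminal marks can be moved to scale $t_k$. Compute $\mathcal P_k$ at this scale by Lemma 6. Both terminals form singleton classes. Number the classes within $\{1,\dots,n\}$ so that the source is $1$ and the sink is $n$.

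Consider the fixed graph on $\{1,\dots,n\}$ with a two-way link for every triple $(a,b,\kappa)$ with $a\ne b$ and $0\le\kappa<K$. Subdivide the links to avoid parallel arcs. The forward and backward capacities of a link are the sums of the corresponding truncated residual capacities over the arcs of that type. The global state obtains them by Lemma 4(2) and one sum aggregation. It then computes a maximum flow on this graph by [14].

*Lifting the flow.* Divide the net flow on each link equally among the arcs of its type, and give zero to arcs within a class. To implement the division, form the quotients by all of $1,\dots,K$ and select the right one using Lemma 4(2). This is allowed because the link flows have absolute value at most $K^3t_k$. Each arc selects the share of its type in the same way.

The lifted flow respects the truncated capacities, since these are constant on types. By equitability, the net outflow at a node is the net outflow of its class divided by the class size. So the lift is a feasible residual flow with the same value as the quotient flow.

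Conversely, summing any feasible residual flow over types gives a feasible quotient flow of the same value. The lift is thus an optimal augmentation, and adding it to $y$ restores the invariant.

After $K-1$ stages, $y$ is a maximum flow for $\nu$. Every stage has polynomial size, and Lemma 7 removes the global state on connected graphs. ∎

## 6 A Lower Bound for Aggregate–Combine Networks

The upper bound in Theorem 3 is (1) with $\Delta=3$. For the lower bound, fix an aggregate–combine network and let $D$ be the product of the denominators of its weights and biases. We force many primes to divide $D$, a strategy also used in proof complexity [1].

Let $L$ be the Laplacian of a graph. A vector $\xi$ over $\mathbb F_p$ is *harmonic* if $L\xi=0$.

**Lemma 12.** *Suppose the network computes the closed-neighborhood maximum on a connected cubic graph that has a nonconstant harmonic vector over $\mathbb F_p$. Then $p$ divides $D$.*

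*Proof.* On a constant input $a\mathbf1$, all nodes have the same states. Choose an open interval in $(0,1)$ on which every preactivation is affine in $a$ and is either identically zero or nowhere zero. Fix $a$ in this interval.

We claim that, near $a\mathbf1$, every quantity computed at a node $v$ has the form
$$\alpha x_v+\beta+\rho_v(x).$$
Here $\alpha\in\mathbb Z[1/D]$ and $\beta$ do not depend on $v$. The function $\rho_v$ is continuous and has finitely many pieces, each of the form $c^\top Lx$ with $c$ a vector over $\mathbb Z[1/D]$. In particular, $\rho_v$ vanishes on constant inputs.

Affine maps preserve this form. So does aggregation, because $\sum_{u\in N(v)}x_u=3x_v-(Lx)_v$. A ReLU whose preactivation is nonzero at $a\mathbf1$ acts locally as zero or as the identity. Any other preactivation vanishes on the whole interval, so $\alpha=\beta=0$, and $(\rho_v)_+$ again has the required form. This proves the claim.

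For the output we must have $\alpha=1$ and $\beta=0$. Choose an edge $vw$ with $\xi_v\ne\xi_w$. On some nonempty open set near $a\mathbf1$, the value $x_w$ is the maximum at $v$ and $\rho_v$ equals a single piece. There $x_w-x_v=c^\top Lx$, and hence $e_w-e_v=Lc$.

If $p\nmid D$, we can reduce this identity modulo $p$. Multiplying by $\xi^\top$ then gives $\xi_w-\xi_v=0$, a contradiction. ∎

**Lemma 13.** *For every prime $p$, some connected cubic graph with $O(\log p)$ nodes has a nonconstant harmonic vector over $\mathbb F_p$.*

*Proof.* For $\kappa\in\{0,1\}$, let
$$M_\kappa=\begin{pmatrix}2+\kappa&-1\\1&0\end{pmatrix}=\begin{pmatrix}1&1\\0&1\end{pmatrix}^{2+\kappa}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
These two matrices generate $\mathrm{SL}_2(\mathbb Z)$. By Selberg's theorem, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with respect to any fixed finite generating set of $\mathrm{SL}_2(\mathbb Z)$ form an expander family [20, Section 4.4].

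In the directed Cayley graph, equally many arcs enter and leave every vertex set. Forward and backward balls therefore grow by a constant factor until they contain more than half of the group. Hence every group element is a product of $O(\log p)$ matrices $M_\kappa$, without inverses.

Choose such a product mapping $(1,0)^\top$ to $(0,1)^\top$. It gives $m=O(\log p)$, bits $\kappa_1,\dots,\kappa_m$, and elements $a_i\in\mathbb F_p$ with
$$a_0=a_{m+1}=0,\qquad a_1=1,\qquad a_{i-1}+a_{i+1}=(2+\kappa_i)a_i\quad(1\le i\le m).$$

Take paths $v_1,\dots,v_m$ and $v'_1,\dots,v'_m$ with values $a_i$ and $-a_i$, respectively. Add the following nodes of value zero: one adjacent to $v_1,v'_1$, one adjacent to $v_m,v'_m$, and one adjacent to $v_i,v'_i$ for every $i$ with $\kappa_i=1$. The values are harmonic and nonconstant, and all degrees are two or three.

Finally, take two copies of this graph and join the two copies of each node of degree two. The new edges join equal values, so the vector remains harmonic. The resulting graph is connected and cubic. ∎

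*Proof of Theorem 3.* There is a constant $c>0$ such that, for every prime $p\le2^{cn}$, the graph from Lemma 13 has at most $n$ nodes. Padding it with isolated nodes does not affect the computation on it. By Lemma 12, all these primes divide $D$. There are $2^{\Omega(n)}$ of them, and the size of the network is at least $\log_2D$. ∎

## 7 Future Research

The most natural next question is whether Theorem 1 extends to higher-order networks and the higher-dimensional WL tests. The decomposition does not depend on the test. The obstacle is Lemma 9, for which we know no efficient higher-dimensional analogue.

It also remains open what happens if one allows arbitrary real weights and counts only neurons. The proofs of Theorems 1 and 3 both use the arithmetic of the weights. Finally, it would be useful to find an equivariant exact flow network whose size is close to the running time of classical flow algorithms.
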